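\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Call}{\mathsf{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Identifying the volatility risk premium: uniqueness, stability and Bayesian price bounds for a class of neural SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether calibration determines the pricing measure of a neural stochastic differential equation (neural SDE). We consider local-stochastic volatility models with one autonomous factor and non-zero correlation. The diffusion coefficients are known, regular, bounded and non-degenerate, and the volatility increases with the factor and satisfies two tail conditions. We prove that the call surface at a single date determines the risk-neutral drift $b(t,v)$ of the factor among all tanh, logistic or softplus networks of bounded size, with bounded parameters that may depend on time in any measurable way. In fact, the relative entropy of two such pricing measures is comparable to the squared $L^2$-distance between finitely many term structures computed from the two surfaces.

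For a fixed architecture with a compact parameter set, finitely many calls control the prices of all bounded path-dependent claims in a Lipschitz way. If the model is well specified, the posterior based on $J$ noisy quotes contracts in total variation on path space at the rate $\sqrt{\log J/J}$. At regular parameters, its quantile bounds for an exotic price with non-zero gradient have asymptotically exact coverage. Analytic diffusion coefficients are in turn determined by one continuously observed path. Uniqueness fails if the drift may also depend on the asset price.
\end{abstract}

\noindent\textbf{Keywords:} model calibration; neural SDE; volatility risk premium; inverse problem; posterior contraction

\section{Introduction}

A model is calibrated to quoted options in order to price contracts that are not quoted. Neural SDEs are flexible enough to fit the quotes, but two networks with the same fit can assign different prices to an exotic option \cite{GSSSZ}. Cuchiero, Flonner and Kurt \cite{CFK} address this by calibrating jointly to option prices and to a time series, placing a prior on the weights, and reading price bounds off the posterior distribution.

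Two questions underlie this approach. First, do the two sets of data determine the pricing measure? If they do not, the bounds may reflect the prior however many quotes are available. Second, do the bounds shrink to the true price, and do they contain it with the stated probability?

The difficulty lies in the volatility risk premium. The time series reveals the diffusion coefficients, which are the same under the historical and the risk-neutral measure. It does not reveal the risk-neutral drift $b(t,v)$ of the volatility factor $V$. This function of two variables has to be recovered from one surface of call prices. The problem resembles the one solved by Dupire for local volatility. Here, however, the surface sees $b(t,V_t)$ only through a conditional expectation given the asset price. That operator is smoothing, and it depends on the unknown drift at all earlier times.

We answer both questions for the model of \cite{CFK} under Assumption~\ref{ass}. It requires regular, bounded and non-degenerate diffusion coefficients, a non-zero correlation, and a volatility that increases with $V$ and satisfies two tail conditions.

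\begin{itemize}
\item Theorem~\ref{thm:main} is the main result. It compares two Lipschitz drifts whose difference is, at each time, a polynomial of bounded degree times the exponential of a uniformly Lipschitz function. The relative entropy of their pricing measures is bounded above and below by an explicit quadratic distance between their call surfaces. No regularity in time is needed, and the drifts need not be close.
\item Differences of tanh, logistic or softplus networks of bounded size and weights have this form. Hence one surface determines the pricing measure among such neural drifts (Corollary~\ref{cor:nn}).
\item For a fixed architecture and a compact parameter set, finitely many quotes suffice, with Lipschitz stability (Theorem~\ref{thm:finite}). If the true drift belongs to the family, the posterior contracts at an almost parametric rate for all bounded claims at once, even when the weights are not identifiable. At regular parameters, the quantile bounds for a price with non-zero gradient have the correct asymptotic coverage (Theorem~\ref{thm:bayes}).
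\item One continuously observed path of price and factor determines analytic diffusion coefficients (Proposition~\ref{prop:path}). So the joint calibration problem has at most one solution in this class.
\end{itemize}

The main proof has three steps. Differentiating the surface twice in maturity gives a conditional expectation of the current drift, plus a term that is controlled by the entropy accumulated so far. Next, the conditional expectation cannot annihilate a function of the above form, because an extreme price move forces $V$ into the region where that function has a fixed sign. Finally, the class of such functions is compact up to scalar multiples. This turns injectivity into a uniform inequality, and Gr\"onwall's lemma applies.

\subsection{Relation to the literature}

Calibration with neural SDEs was developed in \cite{CKT,GSSSZ}. The likelihood in \cite{CFK} builds on the Bayesian treatment of local volatility in \cite{GR}. Recent work such as \cite{PIC} treats non-uniqueness of the calibrated law as part of the task, and \cite{BHL} studies the coverage of posterior intervals for exotics numerically, in a rough volatility setting.

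The call surface determines the marginal laws of the price \cite{BL} and the local volatility \cite{Dupire}. By \cite{Gyongy}, it does not determine the model. If the drift of the factor may depend on the price, a calibrated drift can be selected by entropy minimization \cite{HL}. Fitting a single time-dependent parameter to the variance swap curve is classical, see e.g.\ \cite{Bergomi}. This is the simplest instance of the mechanism used here.

Existing nonparametric results on the dynamics of the factor use richer option data. In \cite{ALL}, time-homogeneous coefficients are recovered from surfaces observed on many dates. In \cite{KK}, the drift is known, the correlation is zero, and the diffusion coefficient of the variance is recovered from prices on an open set of states $(t,S,V)$. We know of no earlier uniqueness theorem for a drift depending on both time and state from a single surface.

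Several ideas come from other fields. Injectivity of a conditional expectation is the completeness condition of instrumental regression \cite{NP}. Compactness arguments that turn injectivity into Lipschitz stability, also with finitely many measurements, are familiar for finite-dimensional unknowns \cite{Bourgeois,AS}. There injectivity is a hypothesis, whereas here it is the main point. O-minimality was applied to sigmoidal networks in \cite{MS}, and the link between the valency and the growth of analytic functions is the subject of \cite{RY}. Deducing posterior contraction from a stability estimate is a standard strategy \cite{Nickl}.

Section~\ref{sec:model} introduces the model and proves the main theorem from an inequality that is established in Section~\ref{sec:change}. Section~\ref{sec:robust} treats finitely many quotes and the posterior, and Section~\ref{sec:series} adds the time series. Section~\ref{sec:mod} discusses the assumptions and Section~\ref{sec:concl} concludes. The required property of neural networks is proved in Appendix~\ref{app}.

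\section{Stochastic volatility models with neural drifts}\label{sec:model}

Fix $T>0$ and let the interest rate be zero. The log-price $X=\log S$ and the factor $V$ start at $X_0=V_0=0$ and have the risk-neutral dynamics
\begin{equation}\label{eq:sde}
\begin{aligned}
\mathrm{d}X_t&=-\tfrac12\sigma(t,X_t,V_t)^2\dd t+\sigma(t,X_t,V_t)\dd W_t,\\
\mathrm{d}V_t&=b(t,V_t)\dd t+a(t,V_t)\,(\rho\dd W_t+\bar\rho\dd U_t).
\end{aligned}
\end{equation}
Here $W,U$ are independent Brownian motions and $\bar\rho=\sqrt{1-\rho^2}$. This is the model of \cite{CFK}, where $a$ and $b$ are called $\sigma^V$ and $b^V$. We put $\alpha=\sigma^2$ and $\varsigma=\operatorname{sign}\rho$. The subscripts $x$ and $v$ denote partial derivatives. To allow for one network per maturity, we fix dates $0=T_0<\dots<T_m=T$ and let $I_j=[T_{j-1},T_j)$, with $T$ included in $I_m$.

\begin{assumption}\label{ass}
We have $0<|\rho|<1$, and the following holds for some $\kappa\ge1$.
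\begin{enumerate}
\item[1)] $\sigma$ and $a$ take values in $[\kappa^{-1},\kappa]$. On each $I_j\times\R^2$ they extend to $C^2$-functions on the closure, with derivatives up to order two bounded by $\kappa e^{\kappa(|x|+|v|)}$.
\item[2)] $\sigma_v>0$ everywhere, and $\sigma_v\ge\kappa^{-1}e^{-\kappa(|x|+|v|)}$ when $\varsigma x\ge0$ and $v\ge0$.
\item[3)] For each $t$, $\sigma(t,x,v)$ has a limit $\bar\sigma(t)$ as $\min(\varsigma x,v)\to\infty$.
\end{enumerate}
\end{assumption}

Monotonicity in $v$ means that $V$ can be read off from the price and its spot volatility. Condition 3) follows from 1) and 2) when $\sigma$ does not depend on $x$.

For an example, let $\rho<0$. Let $\sigma$ and $a$ be networks in $(t,S,v)$ and $(t,v)$ respectively, with tanh hidden layers and a softplus output, which is the type used in \cite{CFK}. Suppose that $\sigma$ depends on $v$ and that its weights are non-negative, except possibly those leaving the inputs $t$ and $S$. Then Assumption~\ref{ass} holds.

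Let $\B$ be the set of measurable $b:[0,T]\times\R\to\R$ with
\[
|b(t,0)|\le\kappa,\qquad |b(t,v)-b(t,v')|\le\kappa|v-v'|.
\]
Note that $\kappa$ can always be enlarged. For $b\in\B$, equation \eqref{eq:sde} has a unique strong solution. We write $\Q^b$ for its law, $E^b$ for the expectation, $(\mathcal F_t)$ for the filtration of $(X,V)$, and
\[
\Call^b(t,K)=E^b[(S_t-K)^+]
\]
for the call surface. The letters $c,C$ denote positive constants that may change from line to line and are uniform in $b\in\B$.

The diffusion coefficients are bounded, so by Gr\"onwall's lemma $\sup_t(|X_t|+|V_t|)$ has Gaussian tails, uniformly in $b$. For each $p\ge1$,
\begin{equation}\label{eq:mom}
E^b\Big[e^{p\sup_t(|X_t|+|V_t|)}\Big]\le C_p,\qquad E^b\big[|X_t|^p+|V_t|^p\big]\le C_p\,t^{p/2}.
\end{equation}

Let $b,b'\in\B$ and $f=b'-b$. Then $\Q^{b'}$ arises from $\Q^b$ by giving $U$ the drift $u_t=f(t,V_t)/(\bar\rho\,a(t,V_t))$. Girsanov's theorem applies because the Gaussian tails give Novikov's condition on short intervals. The relative entropy of $\Q^b$ with respect to $\Q^{b'}$ on $\mathcal F_t$ is $H_t(b,b')=\frac12E^b\int_0^tu_s^2\dd s$. Thus
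\begin{equation}\label{eq:ent}
cD(t)^2\le H_t(b,b')\le CD(t)^2,\qquad D(t)^2:=\int_0^tE^b[f(s,V_s)^2]\dd s.
\end{equation}
If $q,q'$ are densities of the two measures on $\mathcal F_t$, then $\int(\sqrt{q'}-\sqrt q)^2\le H_t(b,b')$. Factorizing $q'-q$ and using the Cauchy--Schwarz inequality, we get for every $\mathcal F_t$-measurable $\Phi$
\begin{equation}\label{eq:hell}
\big|E^{b'}[\Phi]-E^b[\Phi]\big|\le C\,D(t)\,\|\Phi\|_*,\qquad \|\Phi\|_*^2:=\sup_{\tilde b\in\B}E^{\tilde b}[\Phi^2].
\end{equation}

\subsection{Identification of the pricing measure}

Our condition on the difference of two drifts involves the following infinite-dimensional class.

\begin{definition}
A function $f:\R\to\R$ is \emph{$(N,L)$-tame} if $f=Pe^g$, where $P$ is a real polynomial of degree at most $N$, possibly zero, and $g:\R\to\R$ is $L$-Lipschitz.
\end{definition}

Next we define the quantities to be read off the surface. For $k\ge0$ let
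\[
m_k^b(t)=E^b[X_t^k],\qquad \mu_k^b(t)=E^b[\alpha(t,X_t,V_t)X_t^k].
\]
The calls of maturity $t$ determine the law of $X_t$, hence $m_k^b(t)$. Let $\psi_k$ be a polynomial with $\psi_k''-\psi_k'=2x^k$. By It\^o's formula, $\mu_k^b(t)=\partial_tE^b[\psi_k(X_t)]$ inside each $I_j$. So $\mu^b_k$ is a fixed linear combination of $\partial_tm^b_1,\dots,\partial_tm^b_{k+1}$. Put
\[
B=\alpha\alpha_x+\rho\sigma a\alpha_v-\tfrac12\alpha^2,\qquad \alpha_0=\alpha(0,0,0),\qquad B_0=B(0,0,0),
\]
and define for almost every $t$ the term structures
\begin{equation}\label{eq:Lambda}
\Lambda_k^b(t)=t^{-k/2}\Big(\partial_t\mu_k^b-kB_0\,m_{k-1}^b-\tfrac{k(k-1)}2\big(2\alpha_0\mu_{k-2}^b-\alpha_0^2m_{k-2}^b\big)\Big)(t).
\end{equation}
Terms with a negative index are omitted. The function $\Lambda_k^b$ is computed from $\Call^b$ and the known numbers $\alpha_0,B_0$ alone.

\begin{theorem}\label{thm:main}
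\textbf{(Identification of the volatility risk premium):} Let Assumption~\ref{ass} hold and fix $N$ and $L$. There are $d\in\mathbb N$ and $C\ge1$ with the following property. If $b,b'\in\B$ and $b'(s,\cdot)-b(s,\cdot)$ is $(N,L)$-tame for almost every $s$, then for all $t\le T$
\begin{equation}\label{eq:main}
C^{-1}H_t(b,b')\le\sum_{k=0}^d\int_0^t\big|\Lambda_k^{b'}(s)-\Lambda_k^b(s)\big|^2\dd s\le C\,H_t(b,b').
\end{equation}
In particular, if $\Call^b$ and $\Call^{b'}$ agree for all strikes and all maturities up to $t$, then $b(s,\cdot)=b'(s,\cdot)$ for almost every $s\le t$, and $\Q^b=\Q^{b'}$ on $\mathcal F_t$.
\end{theorem}

\begin{remark}
The function $\Lambda_0^b$ is the slope of the forward variance curve, and the other $\Lambda_k^b$ are weighted versions of it. Dupire's formula requires one derivative in maturity. By \eqref{eq:main}, two derivatives of finitely many curves suffice for the risk premium. Since the estimate holds for each $t$, the drift can be identified one maturity after another.
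\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The generator of \eqref{eq:sde} is
\[
\mathcal A^b=\tfrac12\alpha(\partial_x^2-\partial_x)+\rho\sigma a\,\partial_x\partial_v+\tfrac12a^2\partial_v^2+b\,\partial_v.
\]
The product rule gives
\[
(\partial_t+\mathcal A^b)(\alpha x^k)=x^k(\partial_t+\mathcal A^b)\alpha+kx^{k-1}B+\tfrac{k(k-1)}2x^{k-2}\alpha^2.
\]
By It\^o's formula and \eqref{eq:mom}, $\mu_k^b$ is absolutely continuous on each $I_j$, and its derivative is the expectation of this expression. Since $\alpha^2-2\alpha_0\alpha+\alpha_0^2=(\alpha-\alpha_0)^2$, we obtain $\Lambda_k^b(t)=E^b[R_k^b(t,X_t,V_t)]$ for almost every $t$, where
\[
R_k^b=t^{-k/2}\Big(x^k(\partial_t+\mathcal A^b)\alpha+kx^{k-1}(B-B_0)+\tfrac{k(k-1)}2x^{k-2}(\alpha-\alpha_0)^2\Big).
\]
For $t\in I_1$ we have $|B-B_0|+|\alpha-\alpha_0|\le Ce^{C(|x|+|v|)}(t+|x|+|v|)$. For $t\ge T_1$ the factor $t^{-k/2}$ is bounded. In both cases \eqref{eq:mom} and H\"older's inequality yield
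\begin{equation}\label{eq:R}
\|R_k^b(t,X_t,V_t)\|_*\le C_k\qquad\text{for all }t\in(0,T],\ b\in\B.
\end{equation}
The lower-order terms in \eqref{eq:Lambda} were chosen to make this bound hold down to $t=0$.

For a function $F$ of $v$, set
\begin{equation}\label{eq:Gamma}
\Gamma_k^b(t;F)=t^{-k/2}E^b\big[F(V_t)\,\alpha_v(t,X_t,V_t)\,X_t^k\big].
\end{equation}
Let $f=b'-b$. Then $R_k^{b'}-R_k^b=t^{-k/2}x^k\alpha_vf$, so
\[
\Lambda_k^{b'}(t)-\Lambda_k^b(t)=\Gamma_k^b(t;f(t,\cdot))+(E^{b'}-E^b)\big[R_k^{b'}(t,X_t,V_t)\big].
\]
By \eqref{eq:hell} and \eqref{eq:R}, for almost every $t$,
\begin{equation}\label{eq:key}
\big|\Lambda_k^{b'}(t)-\Lambda_k^b(t)-\Gamma_k^b(t;f(t,\cdot))\big|\le C_kD(t).
\end{equation}
The Cauchy--Schwarz inequality gives $\Gamma_k^b(t;F)^2\le C_kE^b[F(V_t)^2]$. Together with \eqref{eq:key} and \eqref{eq:ent}, this proves the upper bound in \eqref{eq:main} for any $d$.

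Now take $d$ from Proposition~\ref{prop:diag} below. That proposition and \eqref{eq:key} give, almost everywhere,
\[
\frac{\mathrm d}{\mathrm dt}D(t)^2=E^b[f(t,V_t)^2]\le C\sum_{k=0}^d\big|\Lambda_k^{b'}(t)-\Lambda_k^b(t)\big|^2+CD(t)^2.
\]
Gr\"onwall's lemma yields the lower bound in \eqref{eq:main}.

If the surfaces agree up to $t$, then $D(t)=0$. Thus $f(s,V_s)=0$ almost surely for almost every $s\le t$. By Lemma~\ref{lem:tail} below, this is impossible for a non-zero tame function $f(s,\cdot)$.
\end{proof}

We turn to neural drifts. By a \emph{network} we mean a feedforward network of any depth, in which each neuron applies one of
\[
z,\qquad\tanh z,\qquad(1+e^{-z})^{-1},\qquad\log(1+e^z)
\]
to an affine combination of the inputs and of earlier neurons. It has \emph{size at most $w$} if it has at most $w$ neurons and its weights are bounded by $w$ in absolute value. The size places no restriction on the biases. The next lemma is proved in Appendix~\ref{app}.

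\begin{lemma}\label{lem:nn}
For each $w$ there are $N$ and $L$ such that every network with one input and size at most $w$ is $(N,L)$-tame.
\end{lemma}

Call a measurable function $b$ a \emph{neural drift} if, for some $w$, each $b(t,\cdot)$ is a network of size at most $w$ with biases bounded by $w$. A network with inputs $(t,v)$ is an example, since $t$ can be absorbed into the biases. So is a drift with a separate network on each $I_j$.

\begin{corollary}\label{cor:nn}
Under Assumption~\ref{ass}, two neural drifts with the same call surface agree at almost every time and define the same pricing measure. Their architectures need not be the same.
\end{corollary}

\begin{proof}
Both drifts lie in $\B$ if $\kappa$ is large. At each time their difference is a network of size at most $2w+1$. Apply Lemma~\ref{lem:nn} and Theorem~\ref{thm:main}.
\end{proof}

\section{Change of measure and completeness}\label{sec:change}

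Assumption~\ref{ass} is in force throughout this section. We prove the inequality used above.

\begin{proposition}\label{prop:diag}
For all $N,L$ there are $d$ and $C$ such that
\[
E^b[f(V_t)^2]\le C\sum_{k=0}^d\Gamma_k^b(t;f)^2
\]
for all $b\in\B$, all $t\in(0,T]$ and all $(N,L)$-tame $f$.
\end{proposition}

The main step is to show that each non-zero tame function is detected by some function of the price.

\begin{lemma}\label{lem:tail}
Let $f\ne0$ be $(N,L)$-tame and let $\tau\in(0,T]$. There is a continuous function $\varphi$ of at most exponential growth such that
\[
E^b\big[f(V_t)\,\alpha_v(t,X_t,V_t)\,\varphi(X_t)\big]\ge1\qquad\text{for all }b\in\B,\ t\in[\tau,T].
\]
\end{lemma}

\begin{proof}
We have $|f(v)|\le Ce^{(L+1)|v|}$. After changing the signs of $f$ and $\varphi$ if necessary, there is $v_*\ge0$ such that $f(v)\ge ce^{-Lv}$ for $v\ge v_*$. We use two parameters, $\varepsilon\in(0,\tau)$ and $\lambda\ge1$. The constants below do not depend on $\varepsilon,\lambda,b,t$. The phrase ``for large $\lambda$'' allows dependence on $\varepsilon$, but not on $b$ or $t$.

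\emph{Step 1: the test function.} For $R\ge v_*$ let
\[
\omega(s)=\sup\{|\sigma(s,x,v)-\bar\sigma(s)|:\ \varsigma x\ge R,\ v\ge R\}.
\]
By condition 3) and dominated convergence, we can choose $R$ with $\int_0^T\omega\dd s\le\varepsilon$. Since $\sigma$ increases in $v$, we have $\sigma\le\bar\sigma+\omega$ for $\varsigma x\ge R$ and all $v\in\R$.

Choose a smooth $h$ with $h(0)=0$, $|h''|\le2$ and $\kappa^{-2}\le\varsigma h'\le1$, such that $\varsigma h'=\kappa^{-2}$ for $\varsigma x\le R$ and $\varsigma h'=1$ for $\varsigma x\ge R+1$. We shall take $\varphi=e^{\lambda h}$. The process $\beta_s=\varsigma h'(X_s)\sigma(s,X_s,V_s)$ takes values in $[\kappa^{-3},\kappa]$ and satisfies
\begin{equation}\label{eq:beta}
\beta_s\le\bar\sigma(s)+\omega(s)\ \text{ always},\qquad
\beta_s\ge\bar\sigma(s)-\omega(s)\ \text{ if }\min(\varsigma X_s,V_s)\ge R+1.
\end{equation}
For $\varsigma X_s\le R$, the first bound holds because $\beta_s\le\kappa^{-1}\le\bar\sigma(s)$.

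\emph{Step 2: the change of measure.} Let $\tilde\Q$ be the Girsanov transform of $\Q^b$ under which $\tilde W=W-\lambda\varsigma\int_0^\cdot\beta_s\dd s$ and $U$ are independent Brownian motions. By It\^o's formula, $h(X_t)=\varsigma\int_0^t\beta_s\dd W_s+r_t$ with $|r_t|\le C$. Writing $G=f(V_t)\alpha_v(t,X_t,V_t)$, we get
\begin{equation}\label{eq:tilt}
E^b\big[Ge^{\lambda h(X_t)}\big]=\tilde E\Big[G\exp\Big(\tfrac{\lambda^2}2\int_0^t\beta_s^2\dd s+\lambda r_t\Big)\Big].
\end{equation}
Under $\tilde\Q$,
\[
\mathrm dX_s=(\lambda\varsigma\sigma\beta_s-\tfrac12\alpha)\dd s+\mathrm dM^X_s,\qquad
\mathrm dV_s=\big(b(s,V_s)+\lambda|\rho|a\beta_s\big)\dd s+\mathrm dM^V_s.
\]
Here $M^X$ and $M^V$ are martingales with quadratic variation at most $\kappa^2T$. Hence $\Xi=\sup_{s\le T}(|M^X_s|+|M^V_s|)$ satisfies $\tilde\Q(\Xi\ge u)\le4e^{-cu^2}$.

The process $Z=V-M^V$ solves
\[
\dot Z_s=\ell_sZ_s+b(s,M^V_s)+\lambda|\rho|a\beta_s,\qquad Z_0=0,
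\]
where $\ell_s$ is a difference quotient of $b(s,\cdot)$, so that $|\ell_s|\le\kappa$. The last term lies between $c\lambda$ and $C\lambda$, because $\rho\ne0$. Variation of constants for $Z$ and direct integration for $X$ give, for all $s\le T$,
\begin{equation}\label{eq:push}
\min(\varsigma X_s,V_s)\ge c\lambda s-C(1+\Xi),\qquad |X_s|+|V_s|\le C(\lambda+\Xi).
\end{equation}

\emph{Step 3: comparison of the two signs.} Let $\Sigma=\int_0^t\bar\sigma(s)^2\dd s$, so that $\Sigma\ge\tau\kappa^{-2}$. By \eqref{eq:beta} we always have $\int_0^t\beta_s^2\dd s\le\Sigma+2\kappa\varepsilon$.

By \eqref{eq:push}, $|G|\le e^{C(\lambda+\Xi)}$. For large $\lambda$, the event $\{V_t<v_*\}$ implies $\Xi\ge c\lambda$. So there is $c_1>0$, independent of $\varepsilon$, such that for large $\lambda$
\[
\tilde E\big[|G|\,\mathbf 1_{\{V_t<v_*\}}\big]\le e^{-c_1\lambda^2}.
\]

On $\{V_t\ge v_*\}$ we have $G\ge0$. Fix $u_0$ such that the tail bound for $\Xi$ gives $\tilde\Q(\Xi\le u_0)\ge\frac12$. On this event and for large $\lambda$, \eqref{eq:push} gives $\min(\varsigma X_s,V_s)\ge R+1$ for all $s\in[\varepsilon,t]$. There, condition 2) and \eqref{eq:beta} yield
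\[
G\ge e^{-C\lambda},\qquad\int_0^t\beta_s^2\dd s\ge\Sigma-2\kappa\varepsilon-\kappa^2\varepsilon\ge\Sigma-3\kappa^2\varepsilon.
\]
Inserting these bounds into \eqref{eq:tilt}, we find
\[
E^b\big[Ge^{\lambda h(X_t)}\big]\ge e^{\lambda^2\Sigma/2}\Big(\tfrac12e^{-3\kappa^2\varepsilon\lambda^2/2-C\lambda}-e^{(\kappa\varepsilon-c_1)\lambda^2+C\lambda}\Big).
\]
Choose $\varepsilon$ with $3\kappa^2\varepsilon<\min(c_1,\tau\kappa^{-2})$. Then the right-hand side tends to infinity as $\lambda\to\infty$, uniformly in $b$ and $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
Suppose that the claim fails. Then there are $b_n\in\B$, $t_n\in(0,T]$ and non-zero $(N,L)$-tame functions $f_n=P_ne^{g_n}$ with
\begin{equation}\label{eq:contra}
\sum_{k=0}^n\Gamma_k^{b_n}(t_n;f_n)^2<\frac1nE^{b_n}[f_n(V_{t_n})^2].
\end{equation}
We may assume that $g_n(0)=0$, and we may multiply $f_n$ by any non-zero constant. We pass to subsequences without changing notation. In particular, all $t_n$ lie in one $I_j$ and $t_n\to t_*$.

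\emph{Case $t_*>0$.} Normalize the coefficient vector of $P_n$ to have length one. By the Arzel\`a--Ascoli theorem, $f_n$ converges locally uniformly to a non-zero $(N,L)$-tame function $f$. Moreover $|f_n(v)|\le Ce^{(L+1)|v|}$, so the right-hand side of \eqref{eq:contra} tends to zero.

By \eqref{eq:mom}, the laws of $(X_{t_n},V_{t_n})$ under $\Q^{b_n}$ converge weakly to a law $\pi$, and each exponential moment stays bounded. Let $\varphi$ be continuous and of at most exponential growth. By uniform integrability,
\[
\lim_nE^{b_n}[f_n\alpha_v\varphi]=\lim_nE^{b_n}[f\alpha_v\varphi]=\int f(v)\,\alpha_v(t_*,x,v)\,\varphi(x)\dd\pi=:\int\varphi\dd\zeta.
\]
The first two integrands are evaluated at $(t_n,X_{t_n},V_{t_n})$, and $\alpha_v(t_*,\cdot)$ refers to the continuous extension from $I_j$.

The signed measure $\zeta$ on $\R$ has all exponential moments, so its Fourier transform is entire. By \eqref{eq:contra}, all its polynomial moments vanish. Hence $\zeta=0$. But Lemma~\ref{lem:tail} with $\tau=t_*/2$ provides $\varphi$ with $\int\varphi\dd\zeta\ge1$, a contradiction.

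\emph{Case $t_*=0$.} Normalize instead the coefficient vector of $z\mapsto P_n(\sqrt{t_n}z)$. These polynomials converge to a polynomial $P\ne0$. Since $|g_n(\sqrt{t_n}z)|\le L\sqrt{t_n}|z|$, we have $f_n(\sqrt{t_n}z)\to P(z)$ locally uniformly. Also,
\[
|f_n(V_{t_n})|\le C\big(1+|V_{t_n}|/\sqrt{t_n}\big)^Ne^{L|V_{t_n}|},
\]
which has bounded moments of every order by \eqref{eq:mom}.

The coefficients $\sigma$ and $a$ are continuous at the origin, with values $\sigma_0$ and $a_0$, and the drifts contribute $O(t_n)$ in $L^2$. Therefore, under $\Q^{b_n}$,
\[
t_n^{-1/2}(X_{t_n},V_{t_n})\longrightarrow\big(\sigma_0\xi,\ a_0(\rho\xi+\bar\rho\xi')\big)\quad\text{in law},
\]
where $\xi,\xi'$ are independent standard normal variables. As $\alpha_v(0,0,0)>0$, passing to the limit in \eqref{eq:contra} gives
\[
E[\tilde P(\xi)\xi^k]=0\quad\text{for all }k\ge0,\qquad\text{where }\tilde P(y)=E\big[P(a_0\rho y+a_0\bar\rho\xi')\big].
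\]
Since $\rho\ne0$, $\tilde P$ is a non-zero polynomial of the same degree as $P$. It cannot be orthogonal to itself, so we again have a contradiction.
\end{proof}

\section{Robust calibration to option quotes}\label{sec:robust}

We now fix an architecture. On each $I_j$, let $b_\theta$ be a network with inputs $(t,v)$. The vector $\theta$ of all weights and biases ranges over a compact set $\Theta\subset\R^p$. We enlarge $\kappa$ so that all $b_\theta$ belong to $\B$, and abbreviate $E^{b_\theta},\Call^{b_\theta}$ to $E^\theta,\Call^\theta$. The activations are Lipschitz, so induction over the neurons gives
\begin{equation}\label{eq:lip}
|b_\theta(t,v)-b_{\theta'}(t,v)|\le C|\theta-\theta'|(1+|v|).
\end{equation}
We measure drifts and pricing errors by
\[
\|f\|=\sup_{[0,T]\times[0,1]}|f|,\qquad d_{TV}(\theta,\theta')=\sup_{|\Phi|\le1}\big|E^\theta[\Phi]-E^{\theta'}[\Phi]\big|.
\]
The second supremum runs over all measurable functionals of the path.

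\subsection{Finitely many quotes}

\begin{theorem}\label{thm:finite}
\textbf{(Calls control exotics):} Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] For every dense sequence $(t_i,K_i)$ in $(0,T]\times(0,\infty)$ there are $J_0$ and $C$ such that, for all $\theta,\theta'\in\Theta$,
\[
d_{TV}(\theta,\theta')+\|b_\theta-b_{\theta'}\|\le C\max_{i\le J_0}\big|\Call^\theta(t_i,K_i)-\Call^{\theta'}(t_i,K_i)\big|.
\]
\item[(ii)] For every probability measure $\nu$ with full support in $(0,T]\times(0,\infty)$, the same bound holds with $C\|\Call^\theta-\Call^{\theta'}\|_{L^2(\nu)}$ on the right, where $C$ depends on $\nu$.
\end{enumerate}
\end{theorem}

\begin{remark}
The map $\theta\mapsto b_\theta$ need not be injective or of full rank. Redundant neurons are allowed.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Step 1: compactness.} Let $F$ be $(N,L)$-tame and let $I$ be a bounded non-degenerate interval. By the equivalence of norms on polynomials of degree at most $N$, we have $|F(v)|\le Ce^{(L+1)|v|}\sup_I|F|$. Likewise, the Lipschitz constant of $F$ on a given bounded interval is at most $C\sup_I|F|$.

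Let $f=b_{\theta'}-b_\theta$. By Lemma~\ref{lem:nn}, $f$ is tame in $v$ for fixed $t$. For fixed $v$, it agrees on each $I_j$ with a tame function of $t$. The constants $N,L$ are uniform, since the fixed variable enters only the biases. Consequently
\begin{equation}\label{eq:growth}
|f(t,v)|\le Ce^{(L+1)|v|}\|f\|,
\end{equation}
and the functions $f/\|f\|$ with $f\neq0$ are equicontinuous on bounded subsets of each $I_j\times\R$. In particular $D(T)\le C\|f\|$, and \eqref{eq:hell} gives $d_{TV}(\theta,\theta')\le C\|f\|$. It remains to bound $\|f\|$.

\emph{Step 2: a limiting direction.} Suppose that (i) or (ii) fails. Then there are $\theta_n,\theta_n'$ with $f_n=b_{\theta_n'}-b_{\theta_n}\ne0$ such that the functionals
\[
\Delta_n=(E^{\theta_n'}-E^{\theta_n})/\|f_n\|
\]
satisfy $\Delta_n[(S_t-K)^+]\to0$ for a dense set of pairs $(t,K)$. In case (ii), we obtain this by passing to a subsequence that converges $\nu$-almost everywhere.

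Along a further subsequence, $\theta_n\to\theta$, and $f_n/\|f_n\|$ converges uniformly on bounded sets to a function $f$. This function is continuous on each $I_j\times\R$ and has $\|f\|=1$. Each $f(t,\cdot)$ is $(N,L)$-tame, since this class is closed under locally uniform limits.

By \eqref{eq:hell}, $|\Delta_n[\Phi]|\le C\|\Phi\|_*$. Hence the claims $\Phi$ with $\|\Phi\|_*<\infty$ and $\Delta_n[\Phi]\to0$ form a linear space that is closed for $\|\cdot\|_*$. It contains all calls, since $(t,K)\mapsto(S_t-K)^+$ is continuous for this norm. It therefore contains all continuous functions of $S_t$ with compact support in $(0,\infty)$, and by \eqref{eq:mom} all powers $X_t^k$. So $\Delta_n[X_t^k]\to0$, boundedly in $t$. By \eqref{eq:Lambda},
\[
\big(\Lambda_k^{b_{\theta_n'}}-\Lambda_k^{b_{\theta_n}}\big)/\|f_n\|\longrightarrow0
\]
in the sense of distributions on the interior of each $I_j$.

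\emph{Step 3: the direction vanishes.} Divide \eqref{eq:key} for the pair $b_{\theta_n},b_{\theta_n'}$ by $\|f_n\|$, and integrate against a non-negative test function supported inside $I_j$. By \eqref{eq:hell}, \eqref{eq:lip}, \eqref{eq:growth} and dominated convergence, the terms involving $\Gamma_k$ and $D$ converge to those formed with $b_\theta$ and $f$. Hence, for almost every $t$,
\[
\big|\Gamma_k^{b_\theta}(t;f(t,\cdot))\big|\le C_k\Big(\int_0^tE^\theta[f(s,V_s)^2]\dd s\Big)^{1/2}.
\]
Proposition~\ref{prop:diag} and Gr\"onwall's lemma give $E^\theta[f(t,V_t)^2]=0$ for almost every $t$. By Lemma~\ref{lem:tail} and continuity, $f=0$. This contradicts $\|f\|=1$.
\end{proof}

\subsection{Posterior price bounds}

Let $\theta_*$ be an interior point of $\Theta$. We observe $J$ triples $(t_i,K_i,Y_i)$ with
\[
Y_i=\Call^{\theta_*}(t_i,K_i)+\delta(t_i,K_i)\,\epsilon_i.
\]
The pairs $(t_i,K_i)$ are independent, with a law $\nu$ of full support in $(0,T]\times(0,\infty)$. The $\epsilon_i$ are standard normal and independent of each other and of the pairs. The known function $\delta$ lies between two positive constants. It plays the role of the bid--ask spread in \cite{CFK,GR}.

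Let the prior $\Pi$ on $\Theta$ have a density that is continuous and positive at $\theta_*$, for instance a Gaussian density restricted to $\Theta$. The posterior is
\[
\Pi_J(\mathrm d\theta)\propto\exp\Big(-\sum_{i=1}^J\frac{(Y_i-\Call^\theta(t_i,K_i))^2}{2\delta(t_i,K_i)^2}\Big)\,\Pi(\mathrm d\theta).
\]

We call $\theta_*$ \emph{regular} if $\|b_\theta-b_{\theta_*}\|\ge c|\theta-\theta_*|$ on $\Theta$. This holds if no other point of $\Theta$ gives the same drift and the partial derivatives of $b_\theta$ with respect to $\theta$ are linearly independent at $\theta_*$. The condition concerns only the parametrization. It requires $\Theta$ to be cut down so that it excludes the copies of $\theta_*$ under permutation and sign symmetries.

\begin{theorem}\label{thm:bayes}
\textbf{(Validity of Bayesian price bounds):} Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] There is a constant $M$ such that, in probability as $J\to\infty$,
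\[
\Pi_J\Big(\theta:\ d_{TV}(\theta,\theta_*)>M\sqrt{\log J/J}\Big)\longrightarrow0.
\]
\item[(ii)] For every claim with $\|\Phi\|_*<\infty$, the price $\theta\mapsto E^\theta[\Phi]$ is differentiable at $\theta_*$. Suppose that its gradient is non-zero and that $\theta_*$ is regular. Let $0<\gamma<\frac12$. Then the interval between the posterior $\gamma$- and $(1-\gamma)$-quantiles of the price has length of order $J^{-1/2}$ in probability, and it contains $E^{\theta_*}[\Phi]$ with probability tending to $1-2\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We verify the hypotheses of Theorem~\ref{thm:cited} below. Let $P_\theta$ be the law of one observation and $d_H$ the Hellinger distance. Then
\[
d_H(P_\theta,P_{\theta'})^2=2\int\Big(1-e^{-(\Call^\theta-\Call^{\theta'})^2/(8\delta^2)}\Big)\dd\nu.
\]
Since call prices lie in $[0,1]$, this is comparable to $\|\Call^\theta-\Call^{\theta'}\|_{L^2(\nu)}^2$. The first two moments of the Gaussian log-likelihood ratio are bounded by a multiple of the same quantity. By \eqref{eq:hell} and \eqref{eq:lip}, that quantity is at most $C|\theta-\theta'|^2$.

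(i) For small $\varepsilon$, the packing number in Theorem~\ref{thm:cited}(a) is thus at most $C\varepsilon^{-p}$, and the prior mass is at least $c\varepsilon^p$. We may take $\varepsilon_J$ to be a large multiple of $\sqrt{\log J/J}$. Theorem~\ref{thm:finite}(ii) gives $d_{TV}\le Cd_H$, which proves (i).

(ii) The density of $\Q^{b_{\theta_*+y}}$ with respect to $\Q^{b_{\theta_*}}$ is $e^{\ell_y}$, where
\[
\ell_y=\int_0^Tu^y_t\dd U_t-\frac12\int_0^T(u^y_t)^2\dd t,\qquad u^y_t=\frac{b_{\theta_*+y}-b_{\theta_*}}{\bar\rho\,a}(t,V_t).
\]
We have $|u^y_t|\le C|y|(1+|V_t|)$, and $u^y_t$ is differentiable in $y$. By dominated convergence and the Burkholder--Davis--Gundy inequality, there is a random vector $Z$ with $\ell_y=y\cdot Z+o(|y|)$ in every $L^q$, $q<\infty$. The Gaussian tails of $\sup_t|V_t|$ show that $e^{\ell_y}$ is bounded in $L^4$ for small $y$. Since $|e^\ell-1-\ell|\le\ell^2(1+e^\ell)$, we get
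\[
e^{\ell_y}=1+y\cdot Z+o(|y|)\quad\text{in }L^2.
\]
So the price is differentiable at $\theta_*$, with gradient $g=E^{\theta_*}[\Phi Z]$. Call prices are differentiable uniformly in $(t,K)$.

It follows that the Gaussian model $(P_\theta)$ is differentiable in quadratic mean at $\theta_*$, with Fisher information
\[
\mathcal I=\int\delta^{-2}\,\nabla_\theta\Call^{\theta_*}(\nabla_\theta\Call^{\theta_*})^\top\dd\nu.
\]
Regularity and Theorem~\ref{thm:finite}(ii) give $\|\Call^\theta-\Call^{\theta_*}\|_{L^2(\nu)}\ge c|\theta-\theta_*|$ on $\Theta$. Hence $\mathcal I$ is invertible. Moreover, each set $\{P_\theta:|\theta-\theta_*|\ge\varepsilon\}$ is covered by finitely many Hellinger balls at positive distance from $P_{\theta_*}$. Each such ball can be tested against $P_{\theta_*}$ with exponentially small errors \cite[Section~7]{GGV}, so Theorem~\ref{thm:cited}(b) applies.

Let $s^2=g^\top\mathcal I^{-1}g>0$. By differentiability, the posterior law of $\sqrt J(E^\theta[\Phi]-E^{\theta_*}[\Phi])$ is within $o(1)$ of $\mathcal N(g\cdot\xi_J,s^2)$ in Kolmogorov distance, in probability. Its two quantiles are therefore $g\cdot\xi_J\pm sz_{1-\gamma}+o(1)$ in probability, where $z_{1-\gamma}$ is the standard normal quantile. Since $g\cdot\xi_J\to\mathcal N(0,s^2)$ in law, both assertions follow.
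\end{proof}

The proof used the following results, which are cases of \cite[Theorem~2.1]{GGV} and \cite[Theorem~10.1]{vdV}.

\begin{theorem}\label{thm:cited}
Consider $J$ independent observations from $P_{\theta_*}$ in a dominated model with densities $p_\theta$.
\begin{enumerate}
\item[(a)] Let $\varepsilon_J\to0$ and $J\varepsilon_J^2\to\infty$. Suppose that the $\varepsilon_J$-packing number of the model for $d_H$ is at most $e^{J\varepsilon_J^2}$. Suppose that the prior gives mass at least $e^{-CJ\varepsilon_J^2}$ to those $\theta$ for which the first two $P_{\theta_*}$-moments of $\log(p_{\theta_*}/p_\theta)$ are at most $\varepsilon_J^2$. Then $\Pi_J(d_H(P_\theta,P_{\theta_*})\ge M\varepsilon_J)\to0$ in probability for large $M$.
\item[(b)] Suppose that the model is differentiable in quadratic mean at $\theta_*$ with invertible information $\mathcal I$, and that the prior density is continuous and positive at $\theta_*$. Suppose that for each $\varepsilon>0$ there are uniformly consistent tests of $\theta_*$ against $\{|\theta-\theta_*|\ge\varepsilon\}$. Then there are statistics $\xi_J$, converging in law to $\mathcal N(0,\mathcal I^{-1})$, such that the total variation distance between the posterior law of $\sqrt J(\theta-\theta_*)$ and $\mathcal N(\xi_J,\mathcal I^{-1})$ tends to zero in probability.
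\end{enumerate}
\end{theorem}

\section{Including the time series}\label{sec:series}

So far $(\sigma,a,\rho)$ were known. As in \cite{CFK}, we now suppose that a path of $(X,V)$ on $[0,T]$ is observed under a historical measure $\mathbb P$ equivalent to $\Q^b$. We idealize the record as continuous. Call a triple $(\sigma,a,\rho)$ \emph{analytic} if it satisfies Assumption~\ref{ass} and $\sigma,a$ are real analytic on each $(T_{j-1},T_j)\times\R^2$. Networks are real analytic.

\begin{proposition}\label{prop:path}
Let $(\sigma,a,\rho)$ be analytic. For $\mathbb P$-almost every path, it is the only analytic triple whose instantaneous covariance matrix integrates along the path to the realized quadratic covariation. If $b$ is a neural drift, then this path and the call surface determine $\Q^b$ among all models with an analytic triple and a neural drift.
\end{proposition}

\begin{proof}
Let $Z=(X,V)$, and let $A(t,z)$ be its instantaneous covariance matrix, which is positive definite. Along a fixed sequence of partitions with vanishing mesh, almost surely, the sums of $\Delta Z\Delta Z^\top$ up to time $t$ converge to $\int_0^tA(s,Z_s)\dd s$ for all $t$. Fix such a path. We argue pathwise, in the manner of \cite{Follmer}.

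Let $G$ be analytic on $(T_{j-1},T_j)\times\R^2$, with $G(t,Z_t)=0$ for all $t$ in this interval. On a compact subinterval, Taylor's formula gives $\nabla_zG\cdot\Delta Z=o(|\Delta Z|)+O(\Delta t)$, uniformly. Squaring and summing, we obtain
\[
\int(\nabla_zG^\top A\,\nabla_zG)(t,Z_t)\dd t=0.
\]
So $G_x$ and $G_v$ also vanish along the path. By induction, all spatial derivatives of $G$ do, and analyticity gives $G=0$.

If $(\sigma',a',\rho')$ is another triple as in the statement, apply this to $G=\sigma^2-\sigma'^2$ and to $G=a^2-a'^2$. The cross variation then gives $\rho=\rho'$. The last assertion follows from Corollary~\ref{cor:nn}.
\end{proof}

\section{Possible modifications of the assumptions}\label{sec:mod}

The factor in \eqref{eq:sde} is autonomous under the pricing measure. This restriction cannot simply be dropped.

\begin{proposition}\label{prop:counter}
Let Assumption~\ref{ass} hold, let $b\in\B$, and let $\sigma,a,b$ be smooth for $0<t<T_1$. There is a smooth compactly supported function $\beta(t,x,v)$ such that the drift $b+\beta$ defines an equivalent martingale measure that differs from $\Q^b$ and has the same call surface.
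\end{proposition}

\begin{proof}
Let $\mathcal L=\partial_t-(\mathcal A^b)^*$. By hypoellipticity, $(X_t,V_t)$ has a smooth density $q$ for $0<t<T_1$, and $\mathcal Lq=0$. Choose an open box in $(0,T_1)\times\R^2$ on which $q$ is bounded away from zero, and a non-zero test function $\chi$ supported in it. Put $\eta=\partial_v(\chi_v/\alpha_v)$, and scale $\chi$ so that $q+\eta>0$ on the box. Then $\eta\ne0$ and
\[
\int\eta\dd v=\int\alpha\eta\dd v=0,\qquad\text{hence}\qquad\int\mathcal L\eta\dd v=0.
\]
Therefore $j(t,x,v)=-\int_{-\infty}^v\mathcal L\eta(t,x,y)\dd y$ has compact support in the box.

Set $\beta=j/(q+\eta)$ on the box and $\beta=0$ elsewhere. Then $\mathcal L(q+\eta)+\partial_v(\beta(q+\eta))=0$. Thus the original marginal laws, modified by $\eta$, solve the Fokker--Planck equation with drift $b+\beta$.

A weakly continuous probability solution of a Fokker--Planck equation with integrable coefficients is the marginal flow of a solution of the martingale problem \cite[Theorem~2.5]{Trevisan}. Here that problem has a unique solution, which is equivalent to $\Q^b$ by Girsanov's theorem. The joint law of $(X_t,V_t)$ has changed for some $t$, while the law of $X_t$ is unchanged for every $t$.
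\end{proof}

Other modifications remain open. We do not know whether uniqueness holds for all pairs in $\B$, without tameness. The proofs do not cover $\rho=0$, unbounded volatilities as in the Heston model, or ReLU networks, whose differences can vanish on a half-line. The numbers $d$ and $J_0$ and the stability constants come from compactness arguments and are not explicit. Finally, Theorem~\ref{thm:bayes} concerns the exact posterior in a well-specified model, and says nothing about the error of a sampler.

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, the two sources of data in a joint calibration together determine the pricing measure of a neural SDE. A continuous record fixes the diffusion coefficients, and one call surface then fixes the risk-neutral drift of the factor, even if its bounded weights vary arbitrarily in time. For a fixed, well-specified architecture with a compact parameter set, posterior prices of all bounded claims converge to the true ones at an almost parametric rate. At regular parameters, the quantile bounds for a price with non-zero gradient are asymptotic confidence intervals.

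\appendix
\section{Details on the neural networks}\label{app}

We use two classical facts.
\begin{itemize}
\item The structure $\R_{\mathrm{an},\exp}$ is generated by the real field, the exponential function and the restrictions of analytic functions to compact boxes. It is o-minimal \cite{DMM}. Hence the members of a family of sets definable in it have a uniformly bounded number of connected components \cite[Chapter~3]{vdD}.
\item There is an absolute constant $c_0>0$ with the following property. If $g$ is holomorphic on the disc of radius $r$ about $v$, its image contains a disc of radius $c_0r|g'(v)|$. This is Bloch's theorem \cite[Chapter~XII]{Conway}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:nn}]
There are finitely many architectures with at most $w$ neurons, so we may fix one. Each activation $\phi$ is holomorphic near the strip $|\operatorname{Im}z|\le1$, has a bounded derivative on it, and is real on $\R$. Thus $|\operatorname{Im}\phi(z)|\le C|\operatorname{Im}z|$ on this strip. The biases are real and the weights are bounded. Hence there is $r>0$, depending only on $w$, such that for inputs in $\Omega=\{|\operatorname{Im}z|<r\}$ the argument of every neuron stays in the strip. Every network $f$ of size at most $w$ is therefore holomorphic on $\Omega$.

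On $|y|\le1$, the real and imaginary parts of $\phi(x+iy)$ are built from field operations, the real exponential and logarithm, and restrictions of $\sin,\cos,\arctan$ to compact intervals. So $f(z)$ is definable jointly in $z\in\Omega$ and the parameters. The zeros of a non-zero holomorphic function are isolated. By the first fact, for each $n$ there is an integer $p_n$ with the following property:
\begin{quote}
For every such network $f$ and every complex polynomial $Q$ of degree at most $n$, the function $f-Q$ vanishes identically or has at most $p_n$ distinct zeros in $\Omega$.
\end{quote}

Constants are tame, so let $f$ be non-constant. For small $\zeta\ne0$, a zero of multiplicity $k$ splits into $k$ distinct solutions of $f=\zeta$. Hence $f$ has at most $N:=p_0$ zeros in $\Omega$, counted with multiplicity. They are symmetric under conjugation, so they are exactly the zeros of a real polynomial $P$ of degree at most $N$. Choose its sign so that $f/P>0$ on $\R$. Since $\Omega$ is simply connected, $f=Pe^g$, with $g$ holomorphic on $\Omega$ and real on $\R$.

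Suppose that $c_0r|g'(v)|>\pi p_N$ for some real $v$. By Bloch's theorem, $g(\Omega)$ contains the points $\zeta+2\pi ik$, $k=0,\dots,p_N$, for some $\zeta\in\mathbb C$. Then $f-e^\zeta P$ has at least $p_N+1$ distinct zeros in $\Omega$. It does not vanish identically, because $g$ is not constant. This contradicts the choice of $p_N$. Hence $g$ is Lipschitz on $\R$ with constant $L=\pi p_N/(c_0r)$.
\end{proof}

\end{document}
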